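# THE LIMITING ERROR OF A PREDICTOR-CORRECTOR ALGORITHM FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay's predictor-corrector algorithm for linearly constrained convex optimization (LCCO) reduces $x^Ts$ below $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations. However, it never evaluates the gradient after the start, so $x^Ts$ need not be a duality gap. We ask how good its iterates actually are. We consider objectives that are $\beta$-compatible with the logarithmic barrier for a fixed $\beta>0$, a starting point on the central path, and large $n$. Errors are measured relative to the initial duality gap. If the update parameter $\theta$ is at most a small multiple of $1/n$, then the worst-case limiting error has exact order $n\theta$. If $\theta$ lies between a large multiple of $1/n$ and its default value, then the objective values can tend to $+\infty$ while $x^Ts$ tends to zero. With a variable update parameter, the algorithm reaches error $\varepsilon$ in $O(n/\varepsilon)$ iterations. For small $\varepsilon$, this is optimal among deterministic methods that use only the initial gradient and Hessians at strictly feasible points. Randomized methods of this kind also need a power of $1/\varepsilon$ evaluations.

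*Mathematics Subject Classification.* 90C25, 90C51, 90C60.

*Key words and phrases.* Linearly constrained convex optimization, predictor-corrector algorithm, dual residual, oracle complexity.

## 1. Introduction

Interior point methods for nonlinear objectives are usually analysed under a condition that limits the variation of the Hessian. Kortanek and Zhu [9] used a scaled Lipschitz condition. Nesterov and Nemirovskii [12] introduced compatibility with a barrier, and den Hertog, Jarre, Roos and Terlaky [8] verified it for several classes of structured problems. Under such conditions, $O(\sqrt n\log(1/\varepsilon))$ Newton steps reduce the duality gap by the factor $\varepsilon$. Each step uses a new gradient and a new Hessian.

Another family of algorithms comes from Darvay's square root transformation of the centering equation [6]. Achache [1] carried it over to convex quadratic problems, and Zhang, Bai and Wang [13] to LCCO. Darvay [7] then gave a predictor-corrector algorithm for LCCO. His iteration bound holds for every convex, twice continuously differentiable objective, and contains no constant depending on it.

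This generality is possible because the bound concerns only $x^Ts$. The dual constraint is nonlinear, so a Newton step does not preserve it. The difficulty is well known, and Andersen and Ye [2], for example, handle it by a nonlinear update of $s$. In [7] the violation is never measured or corrected. Thus it is natural to ask: *how far from optimal are the points that this algorithm generates, and could any method do better with the same information?*

We answer both questions for $\beta$-compatible objectives and a centered start, with $\beta>0$ fixed and $n$ large. The critical size of the update parameter $\theta$ is $1/n$, whereas its default value is $1/(3\sqrt n)$. Below the critical size, the worst-case limiting relative error has order $n\theta$. Above it, the error can be infinite (Theorem 5.6). With a variable parameter, $O(n/\varepsilon)$ iterations give relative error $\varepsilon$ (Theorem 3.5). For small $\varepsilon$, no deterministic method that evaluates only Hessians at strictly feasible points has a better order (Theorem 5.4). Randomization cannot restore a logarithmic dependence on $\varepsilon$ (Theorem 5.5).

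The closest earlier analysis that we know is by Liu and Grigas [10]. They follow a regularization path by an Euler scheme in $O(1/\varepsilon)$ steps, assuming strong convexity and global Lipschitz constants, and evaluating a gradient at every step. The lower bounds for second-order methods in [4, 14] also concern methods that receive gradients. Our lower bounds use two classical ideas: the resisting oracle of Nemirovsky and Yudin [11], and Bakhvalov's bump functions from numerical integration [5]. Flattening a function around the query points appears in [3]. The new ingredients are an error estimate that is uniform in the number of iterations, and a perturbation that stays hidden on all scales of a simplex.

We use the following notation. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. Products, quotients and roots of vectors are componentwise. Directional derivatives are written $f''(x)[h,h]$ and $f'''(x)[h,h,h]$, and
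$$D_f(u,x)=f(u)-f(x)-\nabla f(x)^T(u-x).$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\beta,C_\beta,n_\beta$ depend only on $\beta$.

Section 2 describes the algorithm and its dual residual. Section 3 proves the upper bounds, Section 4 the divergence result, and Section 5 the lower bounds. Section 6 concludes the paper.

## 2. The Algorithm and Its Dual Residual

We study the problem
$$(P)\qquad \min\{f(x): Ax=b,\ x\ge0\},$$
where $x\in\Re^n$, $n\ge2$, and $A$ has full row rank. Let $\mathcal F=\{x>0:Ax=b\}$ and $f^*=\inf_{\mathcal F}f$. We assume that $f$ is of class $C^3$ near $\mathcal F$, with positive semidefinite Hessian on $\mathcal F$. Following [8, 12], we call $f$ *$\beta$-compatible* if
$$|f'''(x)[h,h,h]|\le\beta\,\|h/x\|\,f''(x)[h,h]\qquad(x\in\mathcal F,\ Ah=0).\tag{1}$$
Examples are convex quadratic functions, $\sum x_i\log x_i$, and sums of convex powers of the variables.

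Let $\mathcal C(n,\beta)$ be the class of these problems for which
$$Ae=b,\qquad A^Ty^0+e=\nabla f(e)$$
holds with a given vector $y^0$. Thus $x^0=s^0=e$, as in [7]. Any start on the central path can be scaled to this form. The initial duality gap is $n$, so $f(e)-f^*\le n$. We call $(f(x)-f^*)/n$ the *relative error* of $x$.

A *step with right hand side $g$* solves the system
$$\begin{aligned}A\Delta x&=0,\\ A^T\Delta y+\Delta s-\nabla^2f(x)\Delta x&=0,\\ s\Delta x+x\Delta s&=g,\end{aligned}\tag{2}$$
and adds its unique solution to $(x,y,s)$. The following is Algorithm 3.1 of [7], except that we let the update parameter vary and omit the stopping test $x^Ts\le\epsilon$.

**Algorithm 2.1** *Let $0<\theta_0\le\theta_1\le\dots\le\frac1{3\sqrt n}$ be the update parameters (default $\theta_k=\frac1{3\sqrt n}$).*

**begin**
  $x:=e;\ y:=y^0;\ s:=e;\ \mu:=1;$
  **for** $k=0,1,2,\dots$ **do begin**
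    *corrector:* take the step with $g=2(\sqrt{\mu xs}-xs)$;
    *predictor:* take the step with $g=-2\theta_kxs$;
    $\mu:=(1-2\theta_k)\mu$;
  **end**
**end.**

Iteration $k$ consists of the steps numbered $2k$ and $2k+1$. We write $x^j,y^j,s^j,\mu_j$ for the values before step $j$, and put $\vartheta_j=\theta_{\lfloor j/2\rfloor}$. Iteration $k$ decreases $\mu$ by $2\theta_k\mu$, so
$$\sum_{i\ge j}\vartheta_i\mu_i\le\mu_j.\tag{3}$$

We recall the scaled variables of [7]:
$$v=\sqrt{\frac{xs}\mu},\quad \sigma=\|e-v\|,\quad d_x=\frac{v\Delta x}x,\quad d_s=\frac{v\Delta s}s,\quad p_v=d_x+d_s,\quad q_v=d_x-d_s.$$
Since $\mu d_x^Td_s=f''(x)[\Delta x,\Delta x]\ge0$, both $\|q_v\|$ and $\|d_x\|$ are at most $\|p_v\|$. For the same reason, $\|d_xd_s\|\le\frac{\sqrt2}4\|p_v\|^2$ by [7, Lemma 3.2].

A corrector has $p_v=2(e-v)$, and leads to $x_+=\frac xv(e+\frac{q_v}2)$ and $s_+=\frac sv(e-\frac{q_v}2)$. If $\sigma<1$, these vectors are positive, and
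$$v_+^2=e-\frac{q_v^2}4\le e,\qquad\|e-v_+^2\|\le\sigma^2.\tag{4}$$
A predictor has $p_v=-2\theta_kv$. After the update of $\mu$ it gives
$$v_+^2=v^2+\frac{d_xd_s}{1-2\theta_k}.\tag{5}$$

Define the local norm by
$$\|h\|_{x,\mu}^2=\|h/x\|^2+\frac1\mu f''(x)[h,h],$$
and abbreviate $\|h\|_j=\|h\|_{x^j,\mu_j}$. The first lemma adapts the proximity analysis of [7].

**Lemma 2.1** *Algorithm 2.1 is well defined. For every $j$ we have $x^j\in\mathcal F$ and*
$$\tfrac12\mu_je\le x^js^j\le\tfrac32\mu_je,\qquad\|x^{j+1}-x^j\|_j^2\le8n\vartheta_j^2,\qquad(s^j)^T(x^{j+1}-x^j)\le3n\vartheta_j\mu_j.$$

Proof: We show by induction that iteration $k$ starts with $\sigma\le3n\theta_k^2\le\frac13$. If this holds, then by (4) the corrector gives $\|e-v^2\|\le n\theta_k^2$ and $\|v\|^2\le n$. As $\theta_k<\frac14$, relation (5) yields
$$\|e-v_+^2\|\le n\theta_k^2+2\sqrt2\,n\theta_k^2\le4n\theta_k^2\le\tfrac49.$$
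The same bound holds for every shorter predictor step, so $x$ and $s$ stay positive. Dividing by $1+\min v_+\ge\frac43$ gives $\sigma_+\le3n\theta_k^2\le 3n\theta_{k+1}^2$. This completes the induction and proves the first estimate.

Both steps of iteration $k$ have $\|p_v\|\le2\theta_k\sqrt n$. The other two estimates follow from
$$\|\Delta x\|_{x,\mu}^2=\|d_x/v\|^2+d_x^Td_s\le2\|p_v\|^2,\qquad s^T\Delta x=\mu v^Td_x\le\mu\|v\|\|p_v\|.\ ■$$

Now introduce the dual residual $r^j=\nabla f(x^j)-A^Ty^j-s^j$. We have $r^0=0$, and (2) gives
$$\rho^j:=r^{j+1}-r^j=\nabla f(x^{j+1})-\nabla f(x^j)-\nabla^2f(x^j)(x^{j+1}-x^j).$$
For quadratic $f$ these remainders vanish. Otherwise they can accumulate.

**Example 2.2** Minimize $x_1^4-2x_1$ subject to $x_1-x_2=0$ and $x\ge0$, with $y^0=1$. Here $e^Tr=4x_1^3-2-s_1-s_2$. A step that changes $x_1$ by $\Delta$ increases $e^Tr$ by $4\Delta^2(3x_1+\Delta)\ge0$. The first predictor has $\Delta=-2\theta_0/7$. Hence all later iterates satisfy $4x_1^3-2\ge32\theta_0^2/49$, whereas $4x_1^3=2$ at the optimum.

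The next lemma allows us to construct examples with any convenient value of $\beta$.

**Lemma 2.3** *Let $K$ be a positive integer and $n\ge Kn'$. Every problem in $\mathcal C(n',\beta')$ gives a problem in $\mathcal C(n,\beta'/\sqrt K)$ whose feasible points, Hessians and iterates correspond to the original ones, and whose objective values are multiplied by $K$.*

Proof: Take $K$ copies of $x$, constrained to be equal, and $n-Kn'$ variables constrained to equal $1$. Let $\bar x$ be the average of the copies. Impose $A\bar x=b$ and minimize $Kf(\bar x)$. The norm $\|h/x\|$ of a feasible direction is multiplied by $\sqrt K$. The starting point and the solutions of (2) are copied in each block. ■

In the examples below, a block of equal variables is described by one parameter. Outside the feasible set, this parameter is computed from the average of the block.

## 3. Error Bounds for Small Update Parameters

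In this section the problem belongs to $\mathcal C(n,\beta)$. We put $\bar\beta=1+\beta$ and $L=160\beta\sqrt{\bar\beta}$, and assume that
$$\theta_k\le\frac1{320\,\bar\beta^{3/2}\,n}\quad\text{for all }k.\tag{6}$$
For $u\in\mathcal F$ define
$$V_j(u)=f(u)-f(x^j)-(r^j)^T(u-x^j)=D_f(u,x^j)+(s^j)^T(u-x^j).$$
The first expression gives the identity
$$V_j(u)=V_{j+1}(u)+V_j(x^{j+1})+(\rho^j)^T(u-x^{j+1}).\tag{7}$$

We first show that $V_j$ controls the local norm, even for points far from $x^j$.

**Lemma 3.1** *For every $u\in\mathcal F$ we have*
$$\mu_j\|u-x^{j+1}\|_j\le5\sqrt{\bar\beta}\,\big(V_j(u)+3n\mu_j\big).$$

Proof: We omit the index $j$. Let $w=u-x$ and $\Lambda=n+(D_f(u,x)+s^Tu)/\mu$. By Lemma 2.1 we have $2\le\Lambda\le V(u)/\mu+3n$, and
$$\|w/x\|\le n+\sum_iu_i/x_i\le n+2s^Tu/\mu\le2\Lambda.$$
Put $\varphi(\alpha)=f''(x+\alpha w)[w,w]$ and $\alpha_0=1/(4\bar\beta\Lambda)\le\frac18$. On $[0,\alpha_0]$ we have $x+\alpha w\ge x/2$, so (1) gives $|\varphi'|\le4\beta\Lambda\varphi$. Therefore $\varphi\ge\exp(-1)\varphi(0)$ on this interval, and
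$$\mu\Lambda\ge D_f(u,x)=\int_0^1(1-\alpha)\varphi(\alpha)\,d\alpha\ge\frac{\alpha_0\varphi(0)}4.$$
Thus $\varphi(0)/\mu\le16\bar\beta\Lambda^2$ and $\|w\|_j^2\le20\bar\beta\Lambda^2$. Finally, $\|x^{j+1}-x^j\|_j<1\le(5-\sqrt{20})\Lambda$, and the triangle inequality completes the proof. ■

Next we estimate the last two terms of (7).

**Lemma 3.2** *We have $V_j(x^{j+1})\le4n\vartheta_j\mu_j$. Moreover, every $u\in\mathcal F$ satisfies*
$$|(\rho^j)^T(u-x^{j+1})|\le Ln\vartheta_j^2\big(V_j(u)+3n\mu_j\big).$$

Proof: Write $x=x^j$, $\mu=\mu_j$ and $\Delta=x^{j+1}-x^j$. The local norm is the Hessian norm of $F=f/\mu-\sum\log x_i$. By (1), at every point of $\mathcal F$ and for $Ah=0$ we have, in the local norm of that point,
$$|f'''[h,h,h]|\le\beta\mu\|h\|^3,\qquad|F'''[h,h,h]|\le2\bar\beta\|h\|^3.$$

We use two standard facts from [12, Appendix 1 and Theorem 2.1.1]. First, the norm of a symmetric trilinear form on a Euclidean space is attained at three equal arguments. Second, the bound on $F'''$ implies
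$$\|h\|_{x+\alpha\Delta,\mu}\le\frac{\|h\|_j}{1-\bar\beta\|\Delta\|_j}\qquad(0\le\alpha\le1)$$
whenever the denominator is positive. By (6) and Lemma 2.1, it is at least $\frac12$. Hence, for $Aw=0$,
$$|(\rho^j)^Tw|=\left|\int_0^1(1-\alpha)f'''(x+\alpha\Delta)[\Delta,\Delta,w]\,d\alpha\right|\le4\beta\mu\|\Delta\|_j^2\|w\|_j\le32\beta n\vartheta_j^2\mu\|w\|_j.$$
Together with Lemma 3.1, this gives the second assertion. In the same way,
$$D_f(x^{j+1},x^j)\le2\mu\|\Delta\|_j^2\le16n\vartheta_j^2\mu\le n\vartheta_j\mu.$$
Adding the bound on $(s^j)^T\Delta$ from Lemma 2.1 gives the first assertion. ■

The following lemma compares an iterate with all later ones. It is the reason why our error bound does not grow with the length of the run.

**Lemma 3.3** *If $j\le l$, then $V_j(x^l)\le11n\mu_j$.*

Proof: Fix $l$ and let $M=\max_{j\le l}V_j(x^l)/(n\mu_j)$. Since $V_l(x^l)=0$, we have $M\ge0$. Sum (7) with $u=x^l$. Using Lemma 3.2, the inequality $Ln\vartheta_i\le\frac12$ and (3), we get
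$$V_j(x^l)\le\sum_{i=j}^{l-1}\Big(4+\frac{M+3}2\Big)n\vartheta_i\mu_i\le\frac{M+11}2\,n\mu_j.$$
Hence $M\le11$. ■

We can now bound the true error.

**Theorem 3.4** *Consider a problem in $\mathcal C(n,\beta)$ and suppose that (6) holds. Then, for every $l$,*
$$f(x^l)-f^*\le(x^l)^Ts^l+28Ln^2\sum_{j<l}\vartheta_j^2\mu_j.$$
*For a constant update parameter $\theta$, the last term is at most $28Ln^2\theta$.*

Proof: Fix $u\in\mathcal F$ and put $U_j=V_j(x^l)-V_j(u)$. We have $U_0=f(x^l)-f(u)$, because $r^0=0$. We also have $U_l=-V_l(u)\le(x^l)^Ts^l$. Let $J\le l$ be the first index with $U_J\le(x^l)^Ts^l$.

For $j<J$ we have $U_j>0$, so $V_j(u)<V_j(x^l)\le11n\mu_j$. By (7) and Lemma 3.2,
$$U_j-U_{j+1}=(\rho^j)^T(x^l-x^{j+1})-(\rho^j)^T(u-x^{j+1})\le28Ln^2\vartheta_j^2\mu_j.$$
Sum over $j<J$ and let $f(u)$ tend to $f^*$. The last assertion follows from (3). ■

The early steps contribute most to this bound, so they should be the shortest.

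**Theorem 3.5** *Consider a problem in $\mathcal C(n,\beta)$. Let $0<\varepsilon\le1$ and $\Gamma=18000\,\bar\beta^{3/2}$. In each iteration choose*
$$\theta_k=\frac{\varepsilon}{\Gamma n\sqrt\mu},$$
*and stop when $\mu\le\varepsilon/3$. Then Algorithm 2.1 performs at most $\Gamma n/\varepsilon$ iterations, and its last iterate has relative error at most $\varepsilon$.*

Proof: The parameters increase and do not exceed $\sqrt3/(\Gamma n)$, so (6) holds. Since $\sqrt{1-2\theta}\le1-\theta$, each iteration decreases $\sqrt\mu$ by at least $\varepsilon/(\Gamma n)$. This gives the iteration bound.

At termination, $x^Ts\le\frac32n\mu\le\varepsilon n/2$. The sum in Theorem 3.4 has at most $2\Gamma n/\varepsilon$ terms, each equal to $\varepsilon^2/(\Gamma n)^2$. Its contribution is therefore at most $56L\varepsilon n/\Gamma\le\varepsilon n/2$. ■

## 4. Divergence for Larger Update Parameters

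We now show that a restriction of the form (6) is necessary. Let $n=m+1$, $R=\sqrt m$ and $\theta_k=\theta$, so that $R\theta\le\frac13$. We impose $x_1=\dots=x_m$ and write $x=(\xi e,t)$.

Let $\omega$ be a mollification of $\max\{t,\frac14\}$ with $\omega(t)=t$ for $t\ge\frac12$. Then $\omega(t)\ge\max\{t,\frac14\}$ and $0\le\omega'\le1$. Define $\psi$ on $\Re$ by $\psi''=\omega^{-3}$ and by $\psi(t)=\frac1{2t}+\frac{3t}2$ for $t\ge\frac12$. The function
$$f_1(x)=\frac m2\xi^2+\psi(t)$$
is convex and smooth on $\Re^n$. It is $3$-compatible, and $\nabla f_1(e)=e$.

Put $\nu_k=(1-2\theta)^k$, the value of $\mu$ in iteration $k$. We shall steer the iterates through the points $u^k=(\sqrt{\nu_k}\,e,\,1/\nu_k)$. Near $u^k$ we use the coordinates
$$\zeta=\zeta^k(x)=\big(R(\xi/\sqrt{\nu_k}-1),\ \nu_kt-1\big).$$
In these coordinates the Hessian of $f_1/\nu_k$ is $diag(1,(1+\zeta_2)^{-3})$ for $|\zeta_2|\le\frac12$. The next lemma shows that a change of order $1/R$ in this matrix is enough for the steering.

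**Lemma 4.1** *Let $m$ be sufficiently large. Suppose that iteration $k$ starts with $x=u^k$, $s_1=\dots=s_m$ and $\sigma\le\theta$. Then there is a symmetric $2\times2$ matrix $E_k$ with $\|E_k\|\le C/R$ that has the following property. The iteration applied to $f_1+\frac{\nu_k}2\zeta^TE_k\zeta$ evaluates Hessians only where $\|\zeta\|\le3\theta$, and ends with $x=u^{k+1}$, $s_1=\dots=s_m$ and $\sigma\le\theta$.*

Proof: Equality of $s_1,\dots,s_m$ is preserved by the last equation of (2). Consider any symmetric $E$ with $\|E\|\le\frac12$ in place of $E_k$. All constants in the $O$-terms below are absolute.

The corrector leads to a point $\zeta$, depending continuously on $E$, with $\|\zeta\|=\|\Delta x/x\|\le3\theta$. At this point let $\lambda=(1+\zeta_1/R,\,1+\zeta_2)$ and $w=(v_1^2,v_n^2)$. Using (4) we obtain
$$\lambda_1,w_1=1+O(\theta/R),\qquad\lambda_2,w_2=1+O(\theta).$$
Eliminate $\Delta s$ and $\Delta y$ from (2). The predictor displacement $d$ in the coordinates $\zeta$ is then the unique solution of $(G+E)d=a$, where
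$$G=diag\Big(1+\frac{w_1}{\lambda_1^2},\ \frac1{\lambda_2^3}+\frac{w_2}{\lambda_2^2}\Big),\qquad a=-2\theta\Big(\frac{Rw_1}{\lambda_1},\ \frac{w_2}{\lambda_2}\Big).$$
The displacement needed to reach $u^{k+1}$ is
$$\bar d=\Big(R(\sqrt{1-2\theta}-1),\ \frac{2\theta}{1-2\theta}\Big)-\zeta=\big(-R\theta+O(\theta),\ O(\theta)\big).$$
In the vector $z=a-G\bar d$ the terms of order $R\theta$ cancel, so $\|z\|=O(\theta)$. Define, as in Powell's symmetric secant update,
$$T(E)=\frac{z\bar d^T+\bar dz^T}{\|\bar d\|^2}-\frac{z^T\bar d}{\|\bar d\|^4}\,\bar d\bar d^T.$$
Then $T(E)\bar d=z$ and $\|T(E)\|\le3\|z\|/\|\bar d\|\le C/R\le\frac12$. By Brouwer's theorem, the continuous map $T$ has a fixed point $E_k$. For this matrix $(G+E_k)\bar d=a$, so the predictor ends at $u^{k+1}$.

It remains to estimate $\sigma$. For the predictor put $\pi=\Delta x/x$, so that $d_xd_s=v^2\pi(-2\theta e-\pi)$. The first $m$ components of $\pi$ equal $-\theta(1+O(1/R))$, and the last one is $O(\theta)$. By (4) and (5),
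$$\sigma_+\le\|e-v_+^2\|\le(R+O(1))\theta^2\le\theta,$$
because $R\theta\le\frac13$ and $R$ is large. ■

When $n\theta$ is large, these local changes fit into one compatible function.

**Theorem 4.2** *For every $\beta>0$ there is $C_\beta$ with the following property. If $C_\beta/n\le\theta\le1/(3\sqrt n)$, then $\mathcal C(n,\beta)$ contains a problem, with objective convex and of class $C^\infty$ on $\Re^n$, on which Algorithm 2.1 with $\theta_k=\theta$ generates*
$$f(x^{2k})\ge(1-2\theta)^{-k},\qquad(x^{2k})^Ts^{2k}\le\tfrac32n(1-2\theta)^k\qquad(k\ge0).$$

Proof: By Lemma 2.3 it suffices to treat $\beta=4$. A large $C_\beta$ forces both $m$ and $m\theta$ to be large. Starting from $u^0=e$, Lemma 4.1 defines $E_0,E_1,\dots$ recursively.

Let $\chi$ be a smooth function on $\Re^2$ that equals $1$ on the disc of radius $\frac12$ and vanishes outside the unit disc. Put $\varrho=R\theta/4\le\frac1{12}$ and
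$$f=f_1+\sum_{k\ge0}\frac{\nu_k}2\,\chi(\zeta^k/\varrho)\,(\zeta^k)^TE_k\zeta^k.$$
On the support of the $k$-th term we have $|\xi/\sqrt{\nu_k}-1|\le\theta/4$ and $t\ge11/(12\nu_k)$. Since $\sqrt{\nu_{k+1}/\nu_k}\le1-\theta$, the supports are disjoint, and every bounded set meets only finitely many of them. Hence $f$ is smooth, and $\nabla f(e)=e$.

Consider a point of the $k$-th support and a direction $h$ with coordinates $d\in\Re^2$. We have $f_1''[h,h]\ge\frac34\nu_k\|d\|^2$ and $\|d\|\le2\|h/x\|$. The second and third derivatives of the $k$-th term along $h$ are bounded in absolute value by
$$\frac{C\nu_k}R\|d\|^2\qquad\text{and}\qquad\frac{C\nu_k}{R\varrho}\|d\|^3=\frac{4C\nu_k}{m\theta}\|d\|^3.$$
For large $m$ and $m\theta$, it follows that $f$ is convex and $4$-compatible.

Finally, $3\theta<\varrho/2$ for $R>24$. Thus the algorithm applied to $f$ sees exactly the Hessians of Lemma 4.1. Therefore $x^{2k}=u^k$ and $f(u^k)=f_1(u^k)\ge1/\nu_k$. The bound on $x^Ts$ comes from Lemma 2.1. ■

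This problem satisfies all the assumptions of [7], and for large $n$ the theorem covers the default parameter. With the stopping test $x^Ts\le\epsilon$, the returned point has objective value at least $n/(2\epsilon)$, since $x^Ts\ge n\mu/2$.

## 5. Lower Bounds

A *Hessian-only method* receives $A$, $b$, $y^0$ and $\beta$, so it knows $\nabla f(e)$. It evaluates $\nabla^2f$ at adaptively chosen points of $\mathcal F$ and returns a point of $\mathcal F$. Its other computations are unrestricted. Both algorithms described in [7] are of this type.

Our examples are perturbations of functions of the form $\xi^2/\gamma$, so we begin with their derivatives.

**Lemma 5.1** *Let $\xi$ be an affine function and $\gamma$ a smooth function of one real variable. Suppose that at some point, for some $\lambda\ge0$,*
$$\tfrac32\le\gamma\le3,\qquad(\gamma')^2\le-2\gamma''\le4\lambda^2,\qquad|\gamma'''|\le-2\lambda\gamma''.$$
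*Then $G=\xi^2/\gamma$ satisfies $G''\ge0$ and $|G'''|\le7\lambda G''$ at that point. If also $\frac14\le\xi\le1$, then $G''\ge c\,((\xi')^2-\gamma'')$.*

Proof: Put $u=\xi'-\xi\gamma'/\gamma$, $G_1=2u^2/\gamma$ and $G_2=-\xi^2\gamma''/\gamma^2$. Differentiation gives
$$G''=G_1+G_2,\qquad G'''=-\frac{6\gamma'u^2}{\gamma^2}-\frac{6\xi u\gamma''}{\gamma^2}-\frac{\xi^2\gamma'''}{\gamma^2}.$$
The three terms of $G'''$ are bounded in absolute value by $4\lambda G_1$, $5\lambda\sqrt{G_1G_2}$ and $2\lambda G_2$. For $\frac14\le\xi\le1$ we have $G''\ge\frac23u^2-\frac1{144}\gamma''$ and $(\xi')^2\le2u^2-4\gamma''$, which gives the last assertion. ■

Let $m\ge4$ and $R=\sqrt m$. For a point $(z,\tau)$ with $\tau>0$ and a direction $h=(h_z,h_\tau)$, define
$$W(\tau)=1+\frac\tau R,\qquad|h|_\tau=|h_z|+\frac{W(\tau)}\tau|h_\tau|.$$
The next lemma is the main construction. It changes the slope in $\tau$ between two regions without showing any curvature at prescribed points.

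**Lemma 5.2** *Let $N\ge m$, and let $(z_k,\tau_k)$ be finitely many points of the strip $\Re\times[1,m+1]$ with $\sum_k\tau_k\le3N$. There are a number $\eta\ge cm/N$ and a smooth function $p$ on $\Re\times(0,\infty)$ with the following properties in this strip:*

*(i) $0\le p\le\eta\tau$, with $p=\eta\tau$ for $z\le5R$ and $p=0$ for $z\ge11R$;*

*(ii) $\nabla^2p(z_k,\tau_k)=0$ for every $k$;*

*(iii) $|p''[h,h]|\le C|h|_\tau^2$ and $|p'''[h,h,h]|\le C|h|_\tau^3/W(\tau)$.*

Proof: We smooth a piecewise affine function and integrate those translates whose creases avoid the given points.

*The piecewise affine function.* Put $\Pi=\tau$ for $z\le0$ and $\Pi=0$ for $z\ge W(\tau)$. For integers $\ell$, let $Q_\ell=(0,2^\ell)$ if $\ell$ is even, and $Q_\ell=(W(2^\ell),2^\ell)$ if $\ell$ is odd. The triangles $Q_{\ell-1}Q_\ell Q_{\ell+1}$ fill the remaining region, and we extend $\Pi$ affinely to each of them. With $T=2^\ell$, this gives
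$$\Pi=\tau-\frac{Tz}{W(T)}\quad(\ell\text{ odd}),\qquad\Pi=\frac{T\,(W(\tau)-z)}{W(T)}\quad(\ell\text{ even}).$$
Hence $\Pi$ is continuous, $0\le\Pi\le\tau$, and
$$|\partial_z\Pi|\le2\tau/W(\tau),\qquad|\partial_\tau\Pi|\le1.\tag{8}$$
The function is locally affine outside three creases: the lines $z=0$ and $z=W(\tau)$, and the polygonal line through the points $Q_\ell$. Each crease is a graph over the $\tau$-axis with $|dz/d\tau|\le4W(\tau)/\tau$.

*Smoothing.* Let $\alpha=c_1R/N$, where $c_1\le\frac14$ will be fixed below. Then $\alpha R\le\frac14$. For $w=(z,\tau)$, let $B(w)$ be the closed rectangle centered at $w$ whose half-widths in $z$ and $\tau$ are
$$a_1=\alpha\tau,\qquad a_2=\frac{a_1\tau}{W(\tau)}\le\frac\tau4.$$
Fix an even smooth probability density $\phi$ supported in $[-1,1]$. For $\tilde w=(\tilde z,\tilde\tau)$ and $\zeta\in\Re$ define
$$\Phi(w,\tilde w)=\frac1{a_1a_2}\,\phi\Big(\frac{\tilde z-z}{a_1}\Big)\phi\Big(\frac{\tilde\tau-\tau}{a_2}\Big),\qquad p_\zeta(w)=\int\Phi(w,\tilde w)\,\Pi(\tilde z-\zeta,\tilde\tau)\,d\tilde w.$$
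For $j\le3$, the $j$-th derivative of $a_i$ with respect to $\tau$ is at most $Ca_i\tau^{-j}\le Ca_ia_2^{-j}$ in absolute value. Hence the $j$-th derivative of $\Phi$ with respect to $w$, taken along $h$, is bounded by $C(a_1a_2)^{-1}(|h|_\tau/a_1)^j$. It vanishes for $\tilde w\notin B(w)$.

The kernel $\Phi$ reproduces affine functions. So, when computing derivatives of $p_\zeta$ of order two or three, we may subtract any affine function from the translate of $\Pi$. By (8), this translate varies by at most $Ca_2$ on $B(w)$. Subtracting a constant, we get
$$|p_\zeta^{(j)}(w)[h,\dots,h]|\le Ca_2\,(|h|_\tau/a_1)^j\qquad(j=2,3).\tag{9}$$
Let $Z(w)$ be the set of all $\zeta$ for which a crease translated by $(\zeta,0)$ meets $B(w)$. For $\zeta\notin Z(w)$ the translate is affine on $B(w)$, so the left side of (9) is zero. By the bound on the slopes, $Z(w)$ is a union of three intervals of total length at most $C_1a_1$. The absolute constant $C_1$ does not depend on $c_1$.

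*Choice of the translates.* Take $c_1=\min\{\frac14,\frac1{6C_1}\}$ and
$$S=[6R,7R]\setminus\bigcup_kZ(z_k,\tau_k).$$
The removed set has measure at most $3C_1\alpha N\le R/2$, so $|S|\ge R/2$. Define
$$p=\alpha\int_Sp_\zeta\,d\zeta,\qquad\eta=\alpha|S|\ge\frac{c_1m}{2N}.$$
Property (ii) follows from the choice of $S$. For $w$ in the strip we have $a_1\le R$, and $W\le3R$ on $B(w)$. Since $0\le\Pi\le\tau$ and $\Phi$ reproduces $\tau$, this gives (i). Finally, we integrate (9) over $S\cap Z(w)$. Property (iii) follows from
$$\frac{\alpha a_2}{a_1}=\frac{\alpha\tau}{W(\tau)}\le\alpha R\le1,\qquad\frac{\alpha a_2}{a_1^2}=\frac1{W(\tau)}.\ ■$$

Now let $n=2m$ and $x=(\xi e,t)$ with $t\in\Re^m$. The constraints are $x_1=\dots=x_m$ and $e^Tt=m$. Put
$$\gamma(t)=2+\frac1m\sum_{i=1}^m\log(1+t_i)-\frac{\|t\|^2}{2m^2},\qquad f_0(x)=\frac{m\gamma(e)}2\cdot\frac{\xi^2}{\gamma(t)}.$$
The function $f_0$ is minimal on the whole simplex $\xi=0$. We shall favor one vertex of this simplex in a way that the given Hessians do not reveal.

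**Lemma 5.3** *The problem with objective $f_0$ belongs to $\mathcal C(2m,7)$. Let $N\ge m$, let $X\subset\mathcal F$ have at most $N$ points, and let $(\hat\xi e,\hat t)\in\mathcal F$. Then there is a problem in $\mathcal C(2m,16)$, with the same $A,b,y^0$ and objective $f$, such that:*

*(i) $\nabla^2f=\nabla^2f_0$ on $X$ and at all points of $\mathcal F$ with $\xi\le\frac14$;*

*(ii) $f(\xi e,\hat t)-f^*\ge cm^2/N$ for every $\xi>0$.*

Proof: By symmetry, $\nabla f_0(e)-e$ is a multiple of $(0,e)$, so $y^0$ exists. Consider a direction $h=(h_0e,h_1,\dots,h_m)$. Along it,
$$-m\gamma''=\sum_{i=1}^mh_i^2\Big(\frac1{(1+t_i)^2}+\frac1m\Big),\qquad m\gamma'''=2\sum_{i=1}^m\frac{h_i^3}{(1+t_i)^3}.$$
On $\mathcal F$ we have $\|t\|\le m$ and $\frac32\le\gamma\le3$. The Cauchy–Schwarz inequality gives $(\gamma')^2\le-2\gamma''$. Thus Lemma 5.1 applies with $\lambda=\|h/x\|$. It shows that $f_0$ is $7$-compatible, and that for $\frac14\le\xi\le1$,
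$$f_0''[h,h]\ge c\,(mh_0^2-m\gamma'').\tag{10}$$

The average over $i$ of $\hat t_i+\frac1N\sum_{x\in X}(1+t_i)$ is at most $3$. Fix an index $i$ for which this quantity is at most $3$. Apply Lemma 5.2 to the points $(16R\xi,\,1+t_i)$ with $x\in X$, and define
$$f(x)=f_0(x)-c_2\,p(16R\xi,\,1+t_i),$$
where $c_2$ is a small absolute constant. The perturbation is zero near $e$. Its Hessian vanishes on $X$ and outside the region $\frac5{16}\le\xi\le\frac{11}{16}$. This proves (i).

Inside that region put $\tau=1+t_i$ and $\tilde h=(16Rh_0,h_i)$. By (10) and the definition of $|\cdot|_\tau$,
$$|\tilde h|_\tau^2\le Cf_0''[h,h],\qquad|\tilde h|_\tau/W(\tau)\le17\|h/x\|.$$
By Lemma 5.2(iii), we can choose $c_2$ so that the second and third derivatives of the perturbation are at most $\frac12f_0''[h,h]$ and $\|h/x\|f_0''[h,h]$ in absolute value. Then $f$ has a positive semidefinite Hessian and is $16$-compatible.

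Since $f_0\ge0$ and $\hat t_i\le3$, we have $f(\xi e,\hat t)\ge-4c_2\eta$. Letting $\xi\to0$ and $t_i\to m$ gives $f^*\le-c_2\eta(m+1)$. The difference is at least $c_2\eta(m-3)\ge cm^2/N$. ■

Thus Theorem 3.5 has the optimal order in both $n$ and $\varepsilon$.

**Theorem 5.4** *Let $\beta>0$ and $n\ge n_\beta$. Every deterministic Hessian-only method with at most $N$ evaluations has relative error at least $c_\beta\min\{1,n/N\}$ on some problem in $\mathcal C(n,\beta)$. Consequently, for $0<\varepsilon<c_\beta$, the least number of evaluations that guarantees relative error $\varepsilon$ is $\Theta(n/\varepsilon)$, with constants depending only on $\beta$.*

Proof: First let $n=2m$ and $\beta=16$. We may increase $N$ to $m$ if necessary. Run the method on $f_0$, and apply Lemma 5.3 to its query points and its output. On the resulting function $f$ the method receives the same answers, so it returns the same point. The relative error of this point is at least $cm/N$.

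For the general case apply Lemma 2.3 with $K=\lceil(16/\beta)^2\rceil$ and $m=\lfloor n/(2K)\rfloor$. The upper bound is Theorem 3.5. ■

A simpler construction shows that random choices cannot produce linear convergence.

**Theorem 5.5** *Let $\beta>0$, $n\ge n_\beta$ and $N\ge\sqrt n$. Every randomized Hessian-only method with at most $N$ evaluations has expected relative error at least $c_\beta\sqrt n\,N^{-3/2}$ on some problem in $\mathcal C(n,\beta)$.*

Proof: By Lemma 2.3 we may take $\beta=16$ and $n=3m$. Let $\mathcal F$ consist of the points $(\xi e,(1+t)e,(1-t)e)$ with $\xi>0$ and $|t|<1$.

Divide $[\frac12,\frac34]$ into $M=12N$ equal intervals with midpoints $u_j$, and choose independent uniform signs $\omega_j$. Let $\kappa=c_3\sqrt m/M$ with $c_3\le1$. With $\phi$ as in Lemma 5.2, define $q$ by
$$q''(u)=\kappa\sum_{j=1}^M\omega_j\,\phi\big(8M(u-u_j)\big),\qquad q(u)=0\ \text{ for }u\ge\tfrac34,$$
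and put
$$f=\frac{m\xi^2}{2-t^2/2}+m\,q\Big(\xi+\frac t8\Big).$$

By Lemma 5.1, the first term is $7$-compatible. The second term has curvature only where $\frac38\le\xi\le\frac78$. There, for a direction with parameters $(h_\xi,h_t)$, both $\|h/x\|^2$ and the second derivative of the first term are at least $cm(h_\xi^2+h_t^2)$. Moreover, $|q''|\le Cc_3$ and $|q'''|\le Cc_3\sqrt m$. As in Lemma 5.3, $f$ is convex and $16$-compatible for a small absolute constant $c_3$. The vector $\nabla f(e)-e$ is independent of the signs and orthogonal to the feasible directions. Thus all these problems belong to $\mathcal C(3m,16)$ with the same $y^0$.

For $u\le\frac12$ we have $q(u)=q_0+\lambda u$, where $\lambda=-\kappa\Sigma/(8M)$ and $\Sigma=\sum\omega_j$. In particular, $|\lambda|\le\frac18$. For fixed $t$, the convex function $f$ is increasing in $\xi$ at $\xi=\frac38$, so its infimum is approached in the range $\xi\le\frac38$, where $q$ is affine. Hence
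$$\frac fm\ge q_0+\frac{\lambda t}8-\frac{\lambda^2}2,\qquad\frac{f^*}m\le q_0-\frac{|\lambda|}8.$$
Let $\iota=1$ if the returned point has $t\ge0$, and $\iota=-1$ otherwise. The error $f-f^*$ of this point is at least
$$\frac m{16}\max\{\iota\lambda,0\}=\frac m{32}(|\lambda|+\iota\lambda).$$

Each evaluation reveals at most one sign. The unrevealed signs have conditional mean zero, and the sum of the revealed ones has second moment at most $N$. Therefore $|\mathbb E\,\iota\Sigma|\le\sqrt N$. On the other hand, $\mathbb E\Sigma^2=M$ and $\mathbb E\Sigma^4\le3M^2$, so Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{M/3}=2\sqrt N$. The expected error is thus at least $cm\kappa\sqrt N/M\ge cm^{3/2}N^{-3/2}$. This bound then holds for at least one choice of the signs. ■

Finally, we return to a constant update parameter $\theta$. Let $\mathcal E(n,\beta,\theta)$ be the supremum over $\mathcal C(n,\beta)$ of
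$$\limsup_{j\to\infty}\frac{f(x^j)-f^*}n.$$

**Theorem 5.6** *Let $\beta>0$, $n\ge n_\beta$ and $0<\theta\le1/(3\sqrt n)$. Then $\mathcal E(n,\beta,\theta)\ge c_\beta\min\{1,n\theta\}$. Moreover,*
$$c_\beta\,n\theta\le\mathcal E(n,\beta,\theta)\le C_\beta\,n\theta\quad\text{if }\ n\theta\le\frac1{320(1+\beta)^{3/2}},$$
$$\mathcal E(n,\beta,\theta)=+\infty\quad\text{if }\ n\theta\ge C_\beta.$$

Proof: The upper bound follows from Theorem 3.4, and the last assertion from Theorem 4.2. For the lower bound we may again assume $n=2m$ and $\beta=16$.

Run Algorithm 2.1 on $f_0$. By symmetry and the uniqueness of the solution of (2), all iterates have $t=e$. On this line $f_0=m\xi^2/2$, so (2) gives $s_1=\dots=s_m=\xi$ throughout. Lemma 2.1 yields $\xi^2\le\frac32\mu$. Hence $\xi\le\frac14$ as soon as $\mu\le\frac1{24}$, and at most $4/\theta$ iterates have $\xi>\frac14$.

Apply Lemma 5.3 to these iterates, with $\hat t=e$ and $N=\max\{m,\lceil4/\theta\rceil\}$. The entire infinite run on $f$ coincides with the run on $f_0$. Every iterate therefore has relative error at least $cm/N\ge c\min\{1,n\theta\}$. ■

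## 6. Conclusion

For non-quadratic objectives, the quantity $x^Ts$ in the predictor-corrector algorithm of [7] does not certify accuracy. For compatible objectives, a centered start and large $n$, we have determined the order of the true worst-case limiting error. It is proportional to $n\theta$ when $n\theta$ is small, and infinite when $n\theta$ is large, which includes the default parameter.

With a variable parameter, the same algorithm is an optimal deterministic Hessian-only method, with complexity $\Theta(n/\varepsilon)$. The logarithmic dependence on $\varepsilon$ in the classical methods [12] therefore requires information beyond Hessians at feasible points. We have not determined the sharp dependence on $\beta$ or the exact complexity of randomized methods.
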